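\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathsf D}
\newcommand{\Q}{\mathsf Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\ve}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ol}{\overline}
\newcommand{\Oas}{O_{\mathrm{as}}(1)}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Particle-wise Tikhonov learning in stochastic EKI]{Failure thresholds for particle-wise Tikhonov learning in stochastic ensemble Kalman inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weissmann, Chada, Schillings and Tong analysed stochastic ensemble Kalman inversion with a time-varying Tikhonov regularization that all $J$ particles share. They also proposed a two-level scheme in which every particle learns its own regularization parameter. We show that the continuous-time form of this scheme can fail on linear problems with a strongly convex objective, and we locate the thresholds. First, let only the data be perturbed, use no variance inflation, and let the forward map be injective on the affine hull of the ensemble, of dimension at least two. Let $\mu$ be the smallest ratio between the curvatures of the hierarchical objective and of the data misfit at a nondegenerate local minimizer with interior hyperparameter. The ensemble converges to that minimizer with positive probability if $J(1-2\mu)<2$, and with probability zero if $J(1-2\mu)>2$ and $J\ge5$. Second, for a family of scalar problems and inflation of size $t^{-\alpha}$, $0<\alpha<1$, we find an explicit $\kappa$, affine in $J$, such that convergence is almost sure if $\alpha\kappa<1$. If $\alpha\kappa>1$, the ensemble fails to collapse with positive probability, and the expected squared residual of the best iterate is at least of order $t^{-\beta}$ for every $\beta>1/\kappa$.
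\end{abstract}

\maketitle

\section{Introduction}

Consider the recovery of $u\in\R^{d_u}$ from linear measurements
\[
y=Au+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),
\]
under the prior $\mathcal N(0,\lambda^{-1}C_\pr)$, where $\Gamma$ and $C_\pr$ are positive definite. If the scale $\lambda$ is unknown and has a uniform prior on $(0,M]$, the maximum a posteriori (MAP) estimator minimizes
\begin{equation}\label{eq:I}
\cI(u,\lambda)=\tfrac12\|Au-y\|_\Gamma^2+\tfrac\lambda2\|u\|_\pr^2-\tfrac{d_u}2\log\lambda .
\end{equation}
Here $\|v\|_\Gamma=|\Gamma^{-1/2}v|$ and $\|u\|_\pr=|C_\pr^{-1/2}u|$. Eliminating $\lambda$ gives the hierarchical objective
\[
\Phi(u)=\cI(u,\hat\lambda(u)),\qquad \hat\lambda(u)=\min\{M,\ d_u/\|u\|_\pr^2\}.
\]

Weissmann, Chada, Schillings and Tong \cite{WCST} combine ensemble Kalman inversion (EKI) with learning of $\lambda$. Their Theorem~2.6 concerns a regularization that is common to all particles and settles sufficiently fast. With variance inflation of size $t^{-\alpha}$, it bounds the expected squared residual of the best iterate by $O(t^{-(1-\alpha)})$, for every ensemble size. In Section~3.3 they also introduce a two-level scheme on pairs $(u^{(j)},\lambda^{(j)})$, in which each particle carries its own parameter. That scheme lies outside their theory, and their numbered algorithms use shared parameters. We ask how far the theory can be extended to cover it.

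The obstruction is a mismatch between damping and noise. With a shared parameter, differences between particles are damped by $\nabla_u^2\cI$, which dominates the covariance of the artificial perturbations. With individual parameters, each $\lambda^{(j)}$ relaxes to $\hat\lambda(u^{(j)})$, and the damping drops to $\nabla^2\Phi$. The perturbations do not weaken, so they can prevent convergence even when $\Phi$ is strongly convex.

\subsection{Literature overview}
EKI was formulated in \cite{ILS}, studied in continuous time in \cite{SS}, and combined with Tikhonov regularization in \cite{CST}. For linear problems with perturbed observations, \cite{BSWW} proves collapse of the ensemble and, under inflation $t^{-\alpha}$, convergence. Together with \cite{WCST}, this is the closest earlier work. Later results treat nonlinear maps \cite{W22}, non-smooth penalties \cite{W26}, the discrete iteration \cite{QB}, and inflation combined with dropout \cite{CHMW}. Other hierarchical ensemble methods append the hyperparameters to the Kalman state \cite{Chada} or update them in an outer loop \cite{KSS}. Statistical defects of hierarchical MAP estimators are studied in \cite{DHS}; our concern is whether the estimator is computed at all. We know of no earlier analysis of the particle-wise scheme.

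Several of our tools have established origins. Inverse sample covariances are studied as Riccati diffusions in \cite{BD}. Log-determinant arguments for Wishart processes appear in \cite{Bru,MPS}. The ratios in Appendix~\ref{app:A} are suggested by the relation between squared Bessel and Jacobi processes \cite{WY}. Negative powers of the distance to an invariant set are classical Lyapunov functions \cite{BS}, and our condition on the inflation resembles the cooling condition for simulated annealing \cite{Hajek}.

\subsection{Contributions of this work}
All results concern the continuous-time scheme.
\begin{itemize}
\item Without inflation and with only the data perturbed, we find the threshold $J(1-2\mu)=2$ for convergence to a nondegenerate local minimizer (Theorem~\ref{thm:A}). The result holds for every linear map that is injective on the affine hull of the ensemble, if that hull has dimension at least two. The threshold does not depend on the dimension. Non-convergence above it is proved for $J\ge5$.
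\item For a family of scalar problems, we find the threshold $\alpha\kappa=1$ for almost sure convergence under inflation (Theorem~\ref{thm:B}). This holds whether or not the prior block is perturbed as well. Above the threshold we prove a lower bound on the best iterate.
\item On the same scalar problems, a shared parameter gives almost sure convergence for all $J\ge2$ and $\alpha\in(0,1)$ (Proposition~\ref{prop:shared}).
\item We give a strongly convex example in which the admissible inflation exponent, and any valid best-iterate exponent at fixed $\alpha$, are $O(1/J)$.
\end{itemize}

Section~\ref{sec:main} defines the scheme and states the results. Section~\ref{sec:ex} contains the example and Section~\ref{sec:conc} concludes. The two theorems are proved in the appendices.

\section{Stochastic Tikhonov EKI with particle-wise regularization}\label{sec:main}

\subsection{The two-level scheme}
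A bar denotes the average over $J\ge2$ particles. Put $e^{(j)}=u^{(j)}-\bar u$ and $C=\ol{ee^\top}$. The formal continuous-time limit of the two-level scheme, taken as in \cite[Section~2]{WCST}, is
\begin{align}
du^{(j)}={}&-(C+\ve_tB)\nabla_u\cI(u^{(j)},\lambda^{(j)})\,dt+CA^\top\Gamma^{-1/2}d\hat W^{(j)}\notag\\
&+\sigma\sqrt{\lambda^{(j)}}\,CC_\pr^{-1/2}d\tilde W^{(j)},\label{eq:u}\\
\dot\lambda^{(j)}={}&\frac\nu2\Big(\frac{d_u}{\lambda^{(j)}}-\|u^{(j)}\|_\pr^2\Big).\label{eq:l}
\end{align}
The Brownian motions are independent and $\nu>0$ is a learning rate. To respect the hyperprior, we set $\dot\lambda^{(j)}=0$ when $\lambda^{(j)}=M$ and the right side of \eqref{eq:l} is positive. The initial state is deterministic, with $\lambda_0^{(j)}\in(0,M]$ and particles that are not all equal.

The value $\sigma=0$ corresponds to the update displayed in \cite[Section~3.3]{WCST}, which perturbs only the data. The value $\sigma=1$ corresponds to the theory in \cite[Section~2]{WCST}, which also perturbs the prior block. The matrix $B$ is positive definite, and either $\ve_t=0$ or
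\begin{equation}\label{eq:eps}
\ve_t=(t^\alpha+R)^{-1},\qquad \alpha\in(0,1),\quad R>0 .
\end{equation}

Throughout, $c,K>0$ are constants that may change from line to line and may depend on the problem, $J$ and $\nu$. The \emph{lag} $\ell=\lambda-\hat\lambda(u)$ of each particle satisfies
\begin{equation}\label{eq:lag}
\ell\dot\lambda\le-c\,\ell^2(1+\|u\|_\pr^2).
\end{equation}
Indeed, $\dot\lambda=-\nu\ell\|u\|_\pr^2/(2\lambda)$ if $\|u\|_\pr^2\ge d_u/M$. Otherwise $\ell\le0$ and $\dot\lambda\ge\nu d_u|\ell|/(2M^2)$. In particular, $u^{(j)}\to u^*$ implies $\lambda^{(j)}\to\hat\lambda(u^*)$.

We write $\D f$ for the drift of a process $f$, and $\Q f$ and $\Q(f,g)$ for the rates of quadratic variation and covariation. When local times occur, $\D f\le g$ means that $df\le g\,dt+d(\text{local martingale})$. Two standard facts will be used.

\smallskip\noindent
(F1) \emph{If $F\ge0$ and $\D F\le g_1-g_2$ with $g_1,g_2\ge0$, then almost surely on $\{\int g_1\,dt<\infty\}$ the process $F$ converges and $\int g_2\,dt<\infty$.} This is the semimartingale convergence theorem \cite{LS}.

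\smallskip\noindent
(F2) \emph{Suppose an It\^o process has bounded drift and bounded, uniformly elliptic diffusion in a tube around a piecewise smooth path from its initial point. Then it stays in the tube for any given finite time with positive probability.} To see this, let $z$ be the deviation from the path and use Girsanov's theorem to change its drift to $-nz$ inside the tube. Then $\D|z|^4\le K/n$, so for large $n$ the exit probability is less than one.

\subsection{Well-posedness}
We work in two settings.

\begin{assumption}\label{ass:A}
We have $\sigma=0$ and $\ve_t=0$. The affine hull $\mathcal S$ of the initial ensemble has dimension $d\ge2$, and $A$ is injective on its direction space $\mathcal S_0$.
\end{assumption}

\begin{assumption}\label{ass:B}
We have $d_u=1$, $A=C_\pr=B=1$, $\Gamma=1/a$ with $a>M$, and $\sigma\in\{0,1\}$. The minimizer $u^*$ of $\Phi$ satisfies $\lambda^*:=\hat\lambda(u^*)<M$.
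\end{assumption}

Under Assumption~\ref{ass:B}, $\Phi'(u)=a(u-y)+\hat\lambda(u)u$ is Lipschitz with derivative in $[a-M,a+M]$. Thus $\Phi$ is strongly convex, and $\Phi''(u^*)=a-\lambda^*$.

\begin{proposition}\label{prop:wp}
Under either assumption, \eqref{eq:u}--\eqref{eq:l} has a unique global strong solution. If $\ve_t=0$, the affine hull of the ensemble is constant in time.
\end{proposition}

\begin{proof}
The coefficients are locally Lipschitz, the reflection map at $M$ is Lipschitz, and $\lambda^{(j)}$ stays away from zero while $u^{(j)}$ is bounded. This gives local existence and uniqueness.

Under Assumption~\ref{ass:A} the coefficients of \eqref{eq:u} are tangent to $\mathcal S$, so the particles remain there. Choose affine coordinates $x\in\R^d$ on $\mathcal S$ in which $\|A\cdot\|_\Gamma$ is the Euclidean norm. With $C$ now the covariance in these coordinates,
\begin{equation}\label{eq:x}
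dx^{(j)}=-Cg^{(j)}dt+C\,dW^{(j)},\qquad g^{(j)}=\nabla_x\cI(x^{(j)},\lambda^{(j)}).
\end{equation}
If the origin minimizes the misfit on $\mathcal S$, then $g=x+O(\lambda(1+|x|))$. Since $\ol{x^\top Cx}\ge\tr C^2$, we get
\[
\D\ol{|x|^2}\le K\,\ol{|x|^2}\;\ol{\lambda(1+\|u\|_\pr^2)}.
\]
Integrating $\frac d{dt}\lambda^2\le\nu(d_u-\lambda\|u\|_\pr^2)$ bounds the time integral of the last factor by $K(1+t)$. So there is no explosion.

Under Assumption~\ref{ass:B}, put $r^2=\ol{(u-u^*)^2}$, $\rho=1+r^2$ and $p=C+\ve_t$. Since $C^2\le pr^2$ and $M<a$,
\begin{equation}\label{eq:rho}
\D\rho\le-2p(ar^2-Kr)+(a+M)C^2\le p(K-c\rho).
\end{equation}
The right side is bounded above because $p\le\rho+\ve_0$, which again excludes explosion.

Finally, if $\ve_t=0$, then $\log\det C$ (in coordinates on the hull) has drift $-2\ol{e^\top g}+O(\tr C)$ and quadratic variation rate $O(\tr C)$, where $g=\nabla_x\cI$. Both are locally bounded, so $\det C$ stays positive.
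\end{proof}

\subsection{The threshold without variance inflation}
Let $u^*$ be a local minimizer of $\Phi$ on $\mathcal S$ with $\lambda^*=\hat\lambda(u^*)<M$. Then
\begin{equation}\label{eq:hess}
\nabla^2\Phi(u^*)=A^\top\Gamma^{-1}A+\lambda^*C_\pr^{-1}-\frac{2(\lambda^*)^2}{d_u}\,C_\pr^{-1}u^*(C_\pr^{-1}u^*)^\top .
\end{equation}
We call $u^*$ nondegenerate if
\[
\mu:=\min_{v\in\mathcal S_0\setminus\{0\}}\frac{v^\top\nabla^2\Phi(u^*)v}{\|Av\|_\Gamma^2}>0 .
\]

\begin{thm}\label{thm:A}
Let Assumption~\ref{ass:A} hold, and let $u^*$ be a nondegenerate local minimizer of $\Phi$ on $\mathcal S$ with $\lambda^*<M$. Let $\Omega^*$ be the event that $u_t^{(j)}\to u^*$ for all $j$. For every initial state and every $\nu>0$:
\begin{enumerate}
\item[(i)] if $J(1-2\mu)<2$, then $\Prob(\Omega^*)>0$;
\item[(ii)] if $J(1-2\mu)>2$ and $J\ge5$, then $\Prob(\Omega^*)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
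See Appendix~\ref{app:A}.
\end{proof}

Thus a minimizer with $\mu\ge1/2$ is accessible for every ensemble size, while a minimizer with $\mu<1/2$ is missed by all sufficiently large ensembles. Part (ii) allows the particles to converge to some other point. Its proof shows that an ensemble remaining near $u^*$ flattens onto a line that misses $u^*$.

\subsection{The threshold with variance inflation}
Under Assumption~\ref{ass:B} define
\[
\kappa=\frac J2\Big(1-2\,\frac{a-\lambda^*}{a+\sigma\lambda^*}\Big)-\frac32 .
\]

\begin{thm}\label{thm:B}
Let Assumption~\ref{ass:B} hold. For every initial state and every $\nu>0$:
\begin{enumerate}
\item[(i)] With inflation \eqref{eq:eps} and $\alpha\kappa<1$, almost surely $u_t^{(j)}\to u^*$ for all $j$.
\item[(ii)] With inflation \eqref{eq:eps} and $\alpha\kappa>1$, we have $\Prob(C_t\not\to0)>0$, and this probability tends to one as $R\to\infty$. Moreover, for every $\beta>1/\kappa$ there is $c>0$ such that
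\begin{equation}\label{eq:lower}
\E\Big[\min_{s\le t}\ \min_{v\in\R}\ \frac1J\sum_{j=1}^J|u_s^{(j)}-v|^2\Big]\ge c\,(1+t)^{-\beta}\qquad\text{for all }t\ge0 .
\end{equation}
\item[(iii)] Without inflation and with $\kappa>0$, we have $\Prob(C_t\to0)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Because of the minimum over $v$, the bound \eqref{eq:lower} applies to residuals with respect to any common reference point, including a moving Tikhonov solution. The next result shows that the failure comes from the individual parameters.

\begin{proposition}\label{prop:shared}
Let Assumption~\ref{ass:B} and \eqref{eq:eps} hold. Suppose all particles use one parameter $\lambda$, which solves \eqref{eq:l} with $\bar u$ in place of $u^{(j)}$. Then almost surely $u_t^{(j)}\to u^*$ for all $j$.
\end{proposition}

\begin{proof}
It\^o's formula gives $\D C\le-aC^2$ and
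\[
\D\cI(\bar u,\lambda)\le-\ve_t(\partial_u\cI)^2-\dot\lambda^2/\nu+KC^2 .
\]
The function $\cI$ is bounded below and has compact sublevel sets, so there is no explosion. By (F1), $\int C^2dt<\infty$, $C\to0$, $\cI(\bar u,\lambda)$ converges, and $\int\ve_t((\partial_u\cI)^2+\dot\lambda^2)\,dt<\infty$. Since $\int\ve_t\,dt=\infty$, both $\partial_u\cI$ and $\dot\lambda$ tend to zero along a sequence of times. By \eqref{eq:lag}, so do $\ell$ and $\Phi'(\bar u)=\partial_u\cI-\ell\bar u$. The limit of $\cI$ is therefore its minimum, which is attained only at $(u^*,\lambda^*)$.
\end{proof}

\section{An explicit example}\label{sec:ex}
In any dimension $d_u$, take
\[
A=C_\pr=B=I,\qquad \Gamma=\tfrac23I,\qquad M=\tfrac54,\qquad y=\tfrac53(1,\dots,1)^\top .
\]
Then $\Phi$ is continuously differentiable and $\nabla^2\Phi\succeq\frac14I$ almost everywhere. Its only critical point is $u^*=(1,\dots,1)^\top$, with $\lambda^*=1$.

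\subsection{Dimension at least two}
Let the initial ensemble span $\R^{d_u}$ affinely, with $\sigma=0$ and no inflation. By \eqref{eq:hess}, $\mu=1/3$. Theorem~\ref{thm:A} shows that every such ensemble with $J\ge7$ almost surely fails to converge to $u^*$, however close to $u^*$ it starts.

\subsection{Dimension one}
Here Theorem~\ref{thm:B} gives the following, with $\alpha=1/2$ in the last two columns.
\[
\begin{array}{c|c|c|c}
&\kappa&\text{almost sure convergence}&\text{failure with positive probability}\\\hline
\sigma=0&(J-9)/6&J\le20&J\ge22\\
\sigma=1&3(J-5)/10&J\le11&J\ge12
\end{array}
\]
The linear experiments of \cite{WCST} use $J=50$ and $\alpha=1/2$. For these values the left side of \eqref{eq:lower} is at least $c(1+t)^{-1/6}$ for either choice of $\sigma$. The rate $t^{-1/2}$ of \cite[Theorem~2.6]{WCST} therefore does not extend to the particle-wise scheme. Since $1/\kappa=O(1/J)$, no polynomial rate with an exponent independent of $J$ holds for any fixed $\alpha$.

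\section{Conclusion}\label{sec:conc}
With a shared regularization parameter, the convergence theory of \cite{WCST} imposes no restriction on the ensemble size. With particle-wise parameters, a larger ensemble can destroy convergence on a strongly convex problem. In the scalar example, almost sure convergence is restored by sharing the parameter or by lowering the inflation exponent below $1/\kappa$, which is of order $1/J$.

We have not treated the equality cases of the two thresholds, the sizes $J\le4$ in Theorem~\ref{thm:A}(ii), inflation in higher dimensions, or the discrete iteration.

\appendix
\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

\subsection{Local equations}
We use the coordinates of \eqref{eq:x} with the origin moved to $u^*$, and speed up time by the factor $J$. Put
\[
m=\bar x,\quad P=C^{-1},\quad\theta=\tr C,\quad N=\ol{\ell^2},\quad\cE=\sqrt{N+\theta^2},\quad\Theta_t=\int^t\theta\,ds .
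\]
Let $\cU$ be a small neighbourhood of the state in which all $x^{(j)}=0$ and $\lambda^{(j)}=\lambda^*$. We shrink it finitely many times, which does not worsen earlier constants. Until stated otherwise, the process is started in $\cU$ at a fixed time and stopped on leaving $\cU$. The symbol $\Oas$ denotes a process with almost surely bounded paths.

In $\cU$ we have $g^{(j)}=\nabla\Phi(m)+\nabla^2\Phi(m)e^{(j)}+O(\cE)$. Set
\[
G=2J\nabla^2\Phi(m)-(J-d-3)I .
\]
The increments $J^{-1/2}\sum_jdW^{(j)}$ and $J^{-1/2}\sum_jdW^{(j)}(C^{-1/2}e^{(j)})^\top$ define independent standard Brownian motions in $\R^d$ and $\R^{d\times d}$. Since $|C^{-1/2}e^{(j)}|\le\sqrt J$, the remainder in $g^{(j)}$ can be absorbed into them as a drift of size $O(\cE)$. Call the resulting processes $b$ and $\mathbf B$. Then
\begin{equation}\label{eq:mCP}
\begin{aligned}
dm&=-JC\nabla\Phi(m)\,dt+C\,db,\\
dC&=-C\big(G-(d+2)I\big)C\,dt+C\,d\mathbf B\,C^{1/2}+C^{1/2}d\mathbf B^\top C,\\
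dP&=(G+\theta P)\,dt-dL,\qquad dL=d\mathbf B\,P^{1/2}+P^{1/2}d\mathbf B^\top .
\end{aligned}
\end{equation}
The last line uses the It\^o rule $dL\,C\,dL=((d+2)I+\theta P)\,dt$.

For smooth $f(m,C)$, let $\D_0f$ be the drift computed as if $b$ and $\mathbf B$ had no drift. By Cauchy--Schwarz,
\begin{equation}\label{eq:err}
|\D f-\D_0f|\le K\cE\sqrt{\Q f},
\end{equation}
with $K$ independent of $f$. From \eqref{eq:mCP},
\begin{equation}\label{eq:logs}
\begin{aligned}
\D_0\log\tr P&=\theta+\frac{\tr G-2}{\tr P},&\quad\Q\log\tr P&=\frac4{\tr P}\le4\theta,\\
\D_0\log\det P&=\tr\big(C(G-I)\big),&\Q\log\det P&=4\theta .
\end{aligned}
\end{equation}

We next control the lag. The process $\hat\lambda(u^{(j)})$ has drift $O(\theta)$ and quadratic variation rate $O(\theta^2)$. Hence \eqref{eq:lag} gives
\begin{equation}\label{eq:N}
\D N\le-cN+K\theta^2,\qquad\Q N\le K\theta^2N .
\end{equation}
Combining \eqref{eq:err} and \eqref{eq:N} with Young's inequality, for each $\delta>0$ we find $K_\delta,K_\delta'$ such that, for every smooth $f>0$, the function $\widehat f=fe^{K_\delta N}$ satisfies
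\begin{equation}\label{eq:hat}
\D\widehat f\le e^{K_\delta N}\big(\D_0f+\delta\,\Q f/f+K_\delta'\theta^2f\big).
\end{equation}
After choosing $\delta$ we always shrink $\cU$ so that $e^{K_\delta N}\le2$.

By \eqref{eq:N} and the equation for $C$, we also have $\D\cE\le-c\cE+K\theta$ and $\Q\cE\le K\theta^2$. A continuous local martingale with quadratic variation at most $K\Theta_t$ is bounded in modulus by $\delta\Theta_t+\Oas$ for every $\delta>0$. Therefore
\begin{equation}\label{eq:clock}
\int^t\cE\,ds\le K\Theta_t+\Oas,\qquad\text{and hence}\qquad\int\cE\,e^{-\Theta/4}dt<\infty .
\end{equation}

For orientation, note that if $G$ were constant and the remainder absent, $e^{-\Theta}P$ would be a time-changed Wishart process. The inequality $J(1-2\mu)\le2$ is then the boundary non-attainment condition $G\succeq(d+1)I$ of \cite{MPS}. We do not use this representation.

\subsection{Proof of (i)}
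On a small $\cU$ we have $G\succeq(d+1+c_0)I$ for some $c_0>0$. Let
\[
f_1=(\tr P)^{d-1}/\det P\ge\theta/d,\qquad f_2=(\det P)^{-1/d}.
\]
By \eqref{eq:logs}, $\D_0\log f_1\le-\theta+K/\tr P$, $\D_0\log f_2\le-\theta$, and $\Q\log f_i\le K\theta$. For small $s\in(0,1)$ and small $\cU$, \eqref{eq:hat} with $\delta=1$ yields
\[
\D\widehat{f_1^s}\le s\widehat{f_1^s}\,(-\theta/2+K/\tr P),\qquad\D\widehat{f_2^s}\le-s\widehat{f_2^s}\,\theta/2 .
\]
Where $K/\tr P>\theta/4$, the condition number of $C$ is bounded, and so is $f_1/f_2$. For large $K_1$, the function $F=\widehat{f_1^s}+K_1\widehat{f_2^s}$ thus satisfies $\D F\le-c\theta F$ and $F\ge c\theta^s$.

Furthermore,
\[
\D\Phi(m)\le-\tfrac J2\nabla\Phi^\top C\nabla\Phi+K\theta\cE^2+K\theta^2 .
\]
On a small $\cU$, the function $U=F+N+\Phi(m)-\Phi(0)$ therefore satisfies
\[
\D U\le-c\big(\theta F+N+|m|^2/\tr P\big)\le-c\,U/\tr P .
\]
As $U$ is bounded away from zero on $\partial\cU$, the process stays in $\cU$ forever with positive probability if $U$ starts small. On this event, (F1) shows that $U$ converges and $\int U/\tr P\,dt<\infty$.

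Suppose that $\int dt/\tr P<\infty$ on this event. By \eqref{eq:err}, \eqref{eq:logs} and \eqref{eq:clock},
\[
\log\tr P\le(1+\delta)\Theta+\Oas,\qquad\log\det P\ge(d+c_0-\delta)\Theta-\Oas,
\]
where $\delta$ can be made as small as we like by shrinking $\cU$. Since $\det P\le(\tr P)^d$, the process $\Theta$ is bounded. Then $\tr P$ is bounded, a contradiction. Hence $U\to0$, and $\Omega^*$ occurs.

It remains to reach small values of $U$ from an arbitrary initial state. Translate and shrink the initial ensemble to a tiny copy of itself centred at the origin, and then hold it fixed until the lags have decayed. The matrix $C$ is invertible along this path, so (F2) applies. Since $f_1$ and $f_2$ are homogeneous of degree one in $C$, the final value of $U$ is as small as we like. The Markov property completes the proof.

\subsection{Proof of (ii)}
By \eqref{eq:hess}, the Hessian in our coordinates dominates $I$ minus a matrix of rank one. Since $\mu<1/2$, we may rotate so that $\nabla^2\Phi(0)=\operatorname{diag}(\mu,\mu_2,\dots,\mu_d)$ with all $\mu_i\ge1$. A prime denotes deletion of the first coordinate. Put
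\[
Z=1/C_{11},\quad X=P_{11},\quad k=(C_{i1}/C_{11})_{i\le d},\quad\Sigma=(P')^{-1},\quad\zeta=\tr\Sigma .
\]
Block inversion gives
\begin{equation}\label{eq:block}
\theta=|k|^2/Z+\zeta,\qquad X=Z+k'^\top\Sigma^{-1}k',\qquad|k'|^2\le X\zeta .
\end{equation}
From \eqref{eq:mCP} we compute
\begin{equation}\label{eq:XZ}
\begin{aligned}
\D_0X&=G_{11}+\theta X,&\quad\Q X&=4X,\\
\D_0Z&=k^\top\big(G-(d-2)I\big)k,&\Q Z&=4|k|^2Z,\\
\D_0\zeta&=-\theta\zeta+\zeta^2-\tr\big(\Sigma^2(G'-(d+1)I)\big),&\Q\zeta&=4\tr\Sigma^3 .
\end{aligned}
\end{equation}
Also $\Q(X,\zeta)=0$, because $X$ is driven by the first row of $\mathbf B$ and $P'$ by the other rows.

\smallskip\noindent\emph{Step 1: the ensemble flattens, in the sense that $\int\zeta\,dt<\infty$.}
On a small $\cU$ we have $G'-(d+1)I\succeq(J+1)I$. As $J\ge d+1$, this gives $\D_0\zeta\le-\theta\zeta-c\zeta^2$. Consequently $\D\log\zeta\le-\theta+K\cE\sqrt\theta$ and $\Q\log\zeta\le4\theta$. By \eqref{eq:clock}, after shrinking $\cU$,
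\begin{equation}\label{eq:zeta}
\zeta\le\Oas\,e^{-\Theta/2},\qquad\int\cE\sqrt\zeta\,dt<\infty .
\end{equation}
For $Y=X\zeta$, \eqref{eq:XZ} gives
\begin{equation}\label{eq:Y}
\D_0Y\le(K-cY)\zeta,\qquad cY(1+Y)\zeta\le\Q Y\le KY(1+Y)\zeta .
\end{equation}
For $\varrho=Z/X\in(0,1]$, \eqref{eq:block} and \eqref{eq:XZ} give
\begin{align*}
Z\,\D_0\log\varrho&=k^\top\big(G-(d+1)I\big)k-(G_{11}-2)\varrho-Z\zeta\\
&\le(G_{11}-d-1)(1-\varrho)-(d-1)\varrho+K(|k'|+|k'|^2).
\end{align*}
At $m=0$ we have $G_{11}-d-1=2-J(1-2\mu)<0$. So there is $Y_0\in(0,1)$ such that, on $\{Y\le Y_0\}$,
\[
\D_0\log\varrho\le-c/Z,\qquad\Q\log\varrho\le K/Z,\qquad\theta\le K/Z .
\]
For small $s\in(0,1)$ and small $\cU$, \eqref{eq:hat} now gives $\D\widehat{\varrho^s}\le-c\varrho^s/Z\le-c/X$ on this set.

We extend this estimate to all values of $Y$ by gluing. Let
\[
F_1=\widehat{\varrho^s}+5\Big(\frac{Y+Y_1}{Y_0}\Big)^\gamma,\qquad F_2=4-\min\{1,(Y_1/Y)^n\},
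\]
where $\gamma\in(0,1)$ is small, $Y_1$ satisfies $5(3Y_1/Y_0)^\gamma<1$, and $n$ is large.

Where $F_1\le F_2$, we have $Y<Y_0$ and the second term of $F_1$ is at most $4$. By concavity, \eqref{eq:err} and \eqref{eq:Y}, its drift is at most $K\gamma/X+K'\cE\sqrt\zeta$, with $K$ independent of $\gamma$ and $Y_1$. Since $\zeta\le1/X$ here, a small $\gamma$ gives
\[
\D F_1\le-c\zeta+K\cE\sqrt\zeta .
\]
Where $F_2\le F_1$, we have $Y>2Y_1$. For large $n$ the second-order It\^o term dominates, by \eqref{eq:Y}, and
\[
\D F_2\le-cY^{-n}\zeta+K\cE\sqrt\zeta .
\]
By Tanaka's formula, the local time term of $\min\{F_1,F_2\}$ is nonpositive. Thus (F1) and \eqref{eq:zeta} give $\int\zeta\,\mathbf 1_{\{Y\le K'\}}dt<\infty$ for every $K'$. Finally, for large $K'$,
\[
\D\log(1+Y)\le-c\zeta+K\zeta\,\mathbf 1_{\{Y\le K'\}}+K\cE\sqrt\zeta .
\]
Another application of (F1) proves the claim.

\smallskip\noindent\emph{Step 2: with $V=1+m^\top Pm$, we have $\int|m|^2/V\,dt<\infty$.}
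Put $V_1=1+m_1^2Z$, $m_\parallel=m_1k$ and $m_\perp=m-m_\parallel$. Block inversion gives $V=V_1+m_\perp'^\top\Sigma^{-1}m_\perp'$, so $V_1\le V$ and $|m_\perp|^2\le\zeta V$. Moreover,
\begin{equation}\label{eq:V1}
(\theta-\zeta)V_1=\theta-\zeta+|m_\parallel|^2 .
\end{equation}
Using $\nabla\Phi(m)=\nabla^2\Phi(m)m+O(|m|^2)$ together with \eqref{eq:mCP}, \eqref{eq:XZ} and \eqref{eq:V1}, we obtain
\begin{equation}\label{eq:V}
\begin{gathered}
\D_0V=\theta V-(J-d-3)|m|^2+O(|m|^3),\\
\D_0V_1=(\theta-\zeta)V_1-(J-4)|m_\parallel|^2+O\big(|m_\parallel|(|m_\perp|+|m|^2)\big),\\
\Q V=4|m|^2V,\qquad\Q V_1=4|m_\parallel|^2V_1,\qquad\Q(V_1,V)=4\,m_\parallel^\top m\,V_1 .
\end{gathered}
\end{equation}
In the drift of $\phi=V_1/V$ the terms containing $\theta$ cancel:
\[
V\,\D_0\phi=-\big[(J-4)(1-\phi)+(d-1)\phi\big]|m|^2-\zeta V_1+O\big(|m||m_\perp|+|m_\perp|^2+|m|^3\big).
\]
The bracket is at least one, because $J\ge5$ and $d\ge2$. Hence $\D_0\phi\le-|m|^2/(2V)+K\zeta$. Also $\D_0(1/V)\le-\theta/V+K|m|^2/V$.

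Put $\Psi=(|m|^2+\theta)/V$ and $f=\phi+\delta_0/V$ with small $\delta_0>0$. The two bounds just obtained, \eqref{eq:V1} and \eqref{eq:V} give
\[
\D_0f\le-c\Psi+K\zeta,\qquad\Q f/f+\theta f\le K(\Psi+\zeta).
\]
Choose $\delta$ small in \eqref{eq:hat}, and then $\cU$ small. We get $\D\widehat f\le-c\Psi+K\zeta$, and the claim follows from Step~1 and (F1).

\smallskip\noindent\emph{Step 3: the minimizer is missed.}
By \eqref{eq:err} and \eqref{eq:V},
\[
\D\log V=\theta+O\big(|m|^2/V+\cE|m|/\sqrt V\big).
\]
The martingale part of $\log V$ converges by Step~2. Since $|m|$ is small in $\cU$, \eqref{eq:clock} first gives $\log V\ge\Theta/2-\Oas$, and then $\int\cE/\sqrt V\,dt<\infty$. Thus $\log V-\Theta$ has a finite limit.

As $1/\tr P\le\zeta$, it follows from \eqref{eq:err}, \eqref{eq:logs}, \eqref{eq:zeta} and Step~1 that $\log\tr P-\Theta$ has a finite limit too. Therefore $V/\tr P$ has a strictly positive limit. But
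\[
V/\tr P\le\theta+|m|^2=\ol{|x|^2}.
\]
So almost no path both remains in $\cU$ forever and converges to $u^*$. On $\Omega^*$ the state remains in $\cU$ from some integer time onwards. A countable union over these times gives $\Prob(\Omega^*)=0$.\qed

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

\subsection{Drift estimates}
We return to the original time scale and keep $r,\rho,p$ from \eqref{eq:rho}. For each particle put
\[
x=u-u^*,\qquad w=a+\sigma\lambda,\qquad g=\Phi'(u)+\ell u,
\]
so that $du=-pg\,dt+C\sqrt w\,dW$. Let
\[
N=\ol{\ell^2}\le M^2,\quad S^2=\ol{\ell^2(1+u^2)},\quad h=\ol{e\,\Phi'(u)}/C,\quad h'=\ol{x\,\Phi'(u)}/r^2 .
\]
Both $h$ and $h'$ are averages of difference quotients of $\Phi'$, so they lie in $[a-M,a+M]$. It\^o's formula gives
\begin{equation}\label{eq:scalar}
\begin{aligned}
\D C&=-2p\big(hC+O(\sqrt C\,S)\big)+\tfrac{J-1}JC^2\bar w,&\quad\Q C&=\tfrac4JC^2\,\ol{we^2},\\
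\D r^2&=-2p\big(h'r^2+O(rS)\big)+C^2\bar w,&\Q r^2&=\tfrac4JC^2\,\ol{wx^2}.
\end{aligned}
\end{equation}
The function $\hat\lambda$ has two concave kinks, at which $\ell\le0$. Their local times therefore contribute nonpositively to $d\ell^2$. Elsewhere $|\hat\lambda'|\le K(1+u^2)^{-3/2}$ and $|\hat\lambda''|\le K(1+u^2)^{-2}$. Using \eqref{eq:lag} and $|g|\le K(1+|u|)$, we get
\begin{equation}\label{eq:N2}
\D N\le-cS^2+Kp^2\,\ol{(1+u^2)^{-1}},\qquad\Q N\le KC^2\,\ol{\ell^2(1+u^2)^{-1}} .
\end{equation}

Let $q=C/\rho$, and call the ensemble \emph{thin} if $q\le1/(16J)$. Then $1+u^2$ is comparable to $\rho$ on the convex hull of the ensemble. Put $\hat w=a+\sigma\hat\lambda(\bar u)$ and $\mathcal R=\sqrt C\,S+\sqrt q\,C$, so that $C|w^{(j)}-\hat w|\le K\mathcal R$ for thin ensembles. If in addition $p\le K_0C$ for a fixed $K_0$, then
\begin{equation}\label{eq:thin}
\begin{gathered}
\D\log C=-2ph+\tfrac{J-3}J\hat wC+O(\mathcal R),\qquad\Q\log C=\tfrac4J\hat wC+O(\mathcal R),\\
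\D\log\rho=-2ph'r^2/\rho+O(\mathcal R),\qquad\D\rho^{-1}=2ph'r^2/\rho^2+O(\mathcal R),\\
\D N\le-cS^2+KqC,\qquad\Q\log\rho+\Q\rho^{-1}+\Q N\le KqC .
\end{gathered}
\end{equation}
For $\gamma>0$ define
\[
\psi=2h-\frac{J-3-2\gamma}J\,\hat w .
\]
The following limits are uniform over thin ensembles. As $r\to0$,
\begin{equation}\label{eq:psi}
\psi\to\frac{2(a+\sigma\lambda^*)}J\,(\gamma-\kappa).
\end{equation}
As $r\to\infty$, each of $h$, $h'$ and $\hat w$ tends to $a$.

\subsection{Proof of (ii) and (iii)}
Let $0<\gamma<\kappa$ and $U=q^{-\gamma}\exp(K_2N-K_1/\rho)$. For thin ensembles with $\ve_t\le C$, \eqref{eq:thin} gives
\[
\frac{\D U}U\le C\Big[\gamma\psi-\frac{2h'r^2}\rho\Big(\gamma+\frac{K_1}\rho\Big)\Big]+K\ve_t+K\sqrt C\,S-cK_2S^2+K'\sqrt q\,C .
\]
Here $K$ depends on $K_1$, and $K'$ on $K_1$ and $K_2$.

With $K_1=0$, the bracket has a negative limit as $r\to0$ by \eqref{eq:psi}. As $r\to\infty$ it tends to $-\gamma a(J-3-2\gamma)/J$, which is negative because $2\kappa<J-3$. A large $K_1$ therefore makes it at most $-c$ for all $r$. Next choose $K_2$ large to absorb $K\sqrt C\,S$, and then $\delta\in(0,1/(16J))$ small. We obtain
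\begin{equation}\label{eq:super}
\D U\le0\qquad\text{if }q\le\delta\text{ and }\ve_t\le\delta C .
\end{equation}
Since $U\ge cC^{-\gamma}$ and $q\le C$, (F1) implies the following. Almost no path satisfies both $C_t\to0$ and $\ve_t\le\delta C_t$ for all large $t$. This proves (iii).

If $q\ge\delta$ and $\ve_t\le\delta C$, then $U$ is bounded. In that case \eqref{eq:scalar} and \eqref{eq:N2} give $\D U\le K\rho^2$, while \eqref{eq:rho} gives $\D\rho\le K-c\rho^2$. For large $K_3$, the function $F=U+K_3\rho$ thus satisfies
\[
\D F\le K\qquad\text{whenever }\ve_t\le\delta C,
\]
with constants independent of $R$.

Now let $\alpha\kappa>1$. It suffices to treat $\beta\in(1/\kappa,\alpha)$. Take $\gamma\in(1/\beta,\kappa)$ and $b_t=\ve_t^{\beta/\alpha}$, so that $\int_0^\infty b_t^\gamma dt<\infty$. Choose $T$ with $\ve_t\le\delta b_t$ for all $t\ge T$, and let $\tau=\inf\{t\ge T:C_t\le b_t\}$. On $[T,\tau]$, the process $b_t^\gamma F_t+K\int_t^\infty b_s^\gamma ds$ is a nonnegative local supermartingale. It is at least $c$ at time $\tau$. Therefore
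\begin{equation}\label{eq:hit}
\Prob(\tau<\infty\mid\mathcal F_T)\le K\Big(b_T^\gamma F_T+\int_T^\infty b_t^\gamma dt\Big).
\end{equation}
On $\{\tau=\infty\}$ we have $C_t\not\to0$ almost surely, by the consequence of \eqref{eq:super} noted above.

For large $R$ we may take $T=0$, and the right side of \eqref{eq:hit} tends to zero as $R\to\infty$. For fixed $R$, apply (F2) to a small tube around the constant path. For every $T$, with positive probability $C\ge c$ on $[0,T]$ and $F_T\le K$, with $c,K$ independent of $T$. Take $T$ so large that \eqref{eq:hit} is at most $1/2$ on this event. Then with positive probability $C_t\not\to0$ and $C_t\ge c(1+t)^{-\beta}$ for all $t$. The inner minimum in \eqref{eq:lower} equals $C_s$, so (ii) follows.

\subsection{Proof of (i)}
\emph{Step 1: a sufficiently concentrated ensemble converges with probability at least $1/4$.}
Fix an integer $n\ge1$ with $\alpha(n+1)>1$ and a small $\omega\in(0,1/4)$. Work at large times in the region $\{C\le4\omega\ve_t\}$, where $\ve_t\le p\le2\ve_t$. For either $\xi=C$ or $\xi=r^2$ we have $C^2\le4\omega\ve_t\xi$, so \eqref{eq:scalar} gives
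\[
\D\xi\le-c\ve_t\xi+K\ve_t\sqrt\xi\,S,\qquad\Q\xi\le KC^2\xi .
\]
By concavity, \eqref{eq:N2}, $N\le S^2$ and $\dot\ve_t\le0$,
\[
\D\sqrt{\xi+\ve_t^2}\le-c\ve_t\sqrt\xi+K\ve_tS+K\ve_t^2,\qquad\D\sqrt{N+\ve_t^2}\le-cS+K\ve_t .
\]
For large $K_4$, the process $Y=\sqrt{\xi+\ve_t^2}+K_4\ve_t\sqrt{N+\ve_t^2}$ therefore satisfies
\[
\sqrt\xi\le Y\le\sqrt\xi+K\ve_t,\qquad\D Y\le-c\ve_tY+K\ve_t^2,\qquad\Q Y\le KC^2\le K\omega\ve_tY^2 .
\]
The constants do not depend on $\omega$ once it is small. Put $V=(Y^2/\ve_t)^n$, and note that $|\dot\ve_t|/\ve_t=o(\ve_t)$ because $\alpha<1$. For small $\omega$ and large $t$,
\[
\D V\le n\ve_tV(-c+K\ve_t/Y)\le K\ve_t^{n+1}.
\]
The last inequality holds because the middle expression is positive only if $\ve_t\le Y\le K\ve_t$.

Start at a stopping time $\tau\ge T$ with $C_\tau\le\omega\ve_\tau$, where $T$ is large, and take $\xi=C$. Then $V_\tau\le(2\omega)^n$, whereas $V\ge(4\omega)^n$ on leaving the region. The conditional probability of ever leaving is at most
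\[
2^{-n}+K\omega^{-n}\int_T^\infty\ve_t^{n+1}dt\le\tfrac34 .
\]
On the event of not leaving, (F1) with $\xi=r^2$ shows that $r^2/\ve_t$ is bounded. Hence $r\to0$.

\smallskip\noindent\emph{Step 2: such an ensemble is reached almost surely.}
Fix $\gamma$ with $\max\{\kappa,1\}<\gamma<1/\alpha$, and work in the region $\{C\ge\omega\ve_t\}$, where $p\le K_0C$. Let $U_0=C^{-\gamma}\exp(K_1/\rho-K_2N)$. For thin ensembles, \eqref{eq:thin} and $p\ge C$ give
\[
\frac{\D U_0}{U_0}\ge C\Big[\gamma\psi+\frac{2K_1h'r^2}{\rho^2}\Big]-K\sqrt C\,S+cK_2S^2-K'\sqrt q\,C .
\]
Now $\psi$ has positive limits both as $r\to0$ and as $r\to\infty$. Choosing $K_1$, $K_2$ and $\delta$ in turn as before, we get $\D U_0\ge cCU_0\ge c'>0$ for $C\le\delta$.

Let $A_0$ be the supremum of $U_0$ over states with $C\ge\delta$. Choose $\delta'>0$ such that $U_0>A_0+1$ for $C\le\delta'$. Let $U_1=\exp(-n'C-K_5N)\le1$. By \eqref{eq:scalar} and \eqref{eq:N2},
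\[
\frac{\D U_1}{U_1}\ge c\,n'^2C^3-Kn'\big(C^2+C^{3/2}S\big)+cK_5S^2-K(K_5+K_5^2)C^2 .
\]
Choose $K_5$, independently of $n'$, to absorb the mixed term by Young's inequality. Then take $n'$ large, so that $\D U_1\ge U_1$ for $C\ge\delta'$.

The maximum $U_2=\max\{U_0-A_0,U_1\}$ equals its first entry only where $C<\delta$, and its second only where $C>\delta'$. By Tanaka's formula, its drift is nonnegative, and is bounded below by a positive constant on each set $\{C\le K\}$. By \eqref{eq:rho}, $-\D\rho$ is bounded below everywhere and is at least one for large $C$. For large $K_6$, the function $F=K_6U_2-\rho$ thus satisfies
\[
\D F\ge1,\qquad F\le K(1+t^{\alpha\gamma})\qquad\text{on }\{C\ge\omega\ve_t\}.
\]
Let $\tau=\inf\{t\ge T:C_t\le\omega\ve_t\}$. A local submartingale that is bounded above is a submartingale, so optional stopping gives
\[
(t-T)\,\Prob(\tau>t\mid\mathcal F_T)\le K(1+t^{\alpha\gamma})+\rho_T .
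\]
Since $\alpha\gamma<1$, we conclude that $\tau<\infty$ almost surely.

The two steps give $\Prob(r_t\to0\mid\mathcal F_T)\ge1/4$ for all large $T$. By L\'evy's zero--one law, $r_t\to0$ almost surely.\qed

\begin{thebibliography}{99}
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem{BD} A.~N. Bishop and P. Del Moral. On the stability of matrix-valued Riccati diffusions. arXiv:1808.00235.
\bibitem{BSWW} D. Bl\"omker, C. Schillings, P. Wacker and S. Weissmann. Well posedness and convergence analysis of the ensemble Kalman inversion. arXiv:1810.08463.
\bibitem{Bru} M.-F. Bru. Wishart processes. \emph{J. Theoret. Probab.} 4, 1991.
\bibitem{Chada} N.~K. Chada. Analysis of hierarchical ensemble Kalman inversion. arXiv:1801.00847.
\bibitem{CST} N.~K. Chada, A.~M. Stuart and X.~T. Tong. Tikhonov regularization within ensemble Kalman inversion. arXiv:1901.10382.
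\bibitem{CHMW} B. Che, D.~Z. Huang, X. Mao and W. Wang. Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout. arXiv:2611.19845.
\bibitem{DHS} M.~M. Dunlop, T. Helin and A.~M. Stuart. Hyperparameter estimation in Bayesian MAP estimation: parameterizations and consistency. arXiv:1905.04365.
\bibitem{Hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 1988.
\bibitem{ILS} M.~A. Iglesias, K.~J.~H. Law and A.~M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems} 29, 2013.
\bibitem{KSS} H. Kim, D. Sanz-Alonso and A. Strang. Hierarchical ensemble Kalman methods with sparsity-promoting generalized gamma hyperpriors. arXiv:2205.09322.
\bibitem{LS} R.~Sh. Liptser and A.~N. Shiryayev. \emph{Theory of Martingales}. Kluwer, 1989.
\bibitem{MPS} E. Mayerhofer, O. Pfaffel and R. Stelzer. On strong solutions for positive definite jump diffusions. arXiv:0910.1784.
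\bibitem{QB} E. Qian and C. Beattie. The fundamental subspaces of ensemble Kalman inversion. arXiv:2409.08862.
\bibitem{SS} C. Schillings and A.~M. Stuart. Analysis of the ensemble Kalman filter for inverse problems. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{WY} J. Warren and M. Yor. The Brownian burglar: conditioning Brownian motion by its local time process. \emph{S\'eminaire de Probabilit\'es XXXII}, 1998.
\bibitem{W22} S. Weissmann. Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models. arXiv:2203.17117.
\bibitem{W26} S. Weissmann. Ensemble Kalman inversion with non-smooth regularization. arXiv:2603.21916.
\bibitem{WCST} S. Weissmann, N.~K. Chada, C. Schillings and X.~T. Tong. Adaptive Tikhonov strategies for stochastic ensemble Kalman inversion. arXiv:2110.09142.
\end{thebibliography}

\end{document}
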